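# LEARNING-BASED FREQUENCY ESTIMATION WITH OPTIMAL ONE-SIDED ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Learned Count-Min sketch of Hsu, Indyk, Katabi and Vakilian never underestimates a frequency. With $B$ counters and $n$ Zipfian items its error is $\Theta(\ln^2(n/B)/B)$, the best possible among Count-Min sketches. Later learned algorithms have smaller error, but they give up the one-sided guarantee. We determine the optimal error of linear sketches that, on every input, underestimate each item with probability at most $\delta$. For $e^{-B}\le\delta\le10^{-4}$ it is
$$\Theta\Big(\frac{\ln(n/B)}{B}\cdot\min\Big\{\ln\frac nB,\ \ln\ln\frac1\delta\Big\}\Big).$$
In particular, one logarithm in the bound of Hsu et al. can be replaced by $\ln\ln n$ while, with high probability, no item is underestimated. For $\delta\le n^{-8B}$, Learned Count-Min is optimal among all linear sketches. We also give matching bounds for imperfect oracles and for arbitrary frequency profiles.

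## 1. INTRODUCTION

A frequency estimate is often used as an upper bound. A monitor that must report every flow above a threshold can tolerate some false alarms, but it should not miss a flow. Count-Min (Cormode & Muthukrishnan, 2005) suits such tasks because its estimates are never too small.

Hsu et al. (2019) combined Count-Min with a learned oracle that identifies heavy hitters. Their main theorem has two parts. On Zipfian data, Learned Count-Min with an accurate oracle has weighted error $O(\ln^2(n/B)/B)$, and no choice of hash functions makes Count-Min asymptotically better. The estimates remain upper bounds even if the oracle is wrong or the data is not Zipfian.

The error has since been reduced to $O(1/B)$ (Aamand et al., 2023; 2025). That bound is obtained by answering zero for light items, so the answers are no longer upper bounds. This leaves open whether Learned Count-Min can be improved without losing its one-sided guarantee.

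We answer this question for linear sketches, the class that contains Count-Min, Count-Sketch and their learned variants. The starting point is that a Count-Min bucket contains about $\ln(n/B)/B$ collision mass, and that this mass is very unlikely to be much smaller than usual. On Zipfian data, a shortfall of $s/B$ has probability doubly exponentially small in $s$. Most of the mass can therefore be subtracted. The algorithm may not assume that the data is Zipfian, so it uses additional counters to measure how much can be subtracted from the actual input.

Our contributions are the following.

- We give a sketch with $O(B)$ counters that underestimates with probability at most $\delta$, for any $\delta\ge e^{-B}$. It replaces one factor $\ln(n/B)$ in the error of Learned Count-Min by $\min\{\ln(n/B),\ln\ln(1/\delta)\}$.
- We prove a matching lower bound for all linear sketches, with arbitrary real matrices and arbitrary decoders. The bounds match with a perfect oracle, an imperfect oracle or no oracle. With a perfect oracle they also match on every other frequency profile.
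- We show that some risk is necessary. If $\delta\le n^{-8B}$, no linear sketch beats Learned Count-Min by more than a constant factor.

## 2. RELATED WORK

**Learning-based frequency estimation.** Aamand et al. (2019) gave a tight analysis of Count-Min on Zipfian data and analyzed Learned Count-Sketch. Aamand et al. (2023) reached error $O(1/B)$ by rounding small estimates to zero, and Aamand et al. (2025) matched this with a learned Misra-Gries algorithm. Schmierer & Bercea (2026) observed that counting the predicted items and answering zero elsewhere already gives $O(1/B)$. We do not improve this two-sided bound. Our lower bound shows that one-sided linear sketches cannot attain it.

**One-sided error.** The closest lower bound is due to Indyk, Narayanan & Woodruff (2022), who studied $\ell_p$ guarantees for sketches that never underestimate. They apply linear programming duality to the uniform vector, followed by a rank inequality that they trace to Fan & Hoffman (1954). Section 7.1 follows their plan, with weights and an additional $\ell_2$ constraint. A positive failure probability needs a further argument. Lower bounds based on Gaussian noise, such as that of Minton & Price (2014), use inputs with negative coordinates and do not apply here. We use a nonlinear change of variables on a cube, in the spirit of Ramer's (1974) formula for Gaussian measures.

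**Removing the bias of Count-Min.** Subtracting an estimate of the collision mass is an old idea (Deng & Rafiei, 2007). Ting (2018) and Sesia & Favaro (2022) derive confidence bounds from empirical quantiles of the error. The confidence available from such quantiles is limited by the number of samples. We instead estimate the parameter of a Chernoff bound, which reaches exponentially small $\delta$. The estimator uses quantiles of heavy-tailed projections (Indyk, 2006), with weights like those of precision sampling (Andoni et al., 2011). The parameter mixes the $\ell_1$ and $\ell_2$ norms, as in the tail bounds of Montgomery-Smith (1990).

One can also obtain upper bounds by adding to a Count-Sketch estimate (Charikar et al., 2002) its error bound. With a perfect oracle and $\Theta(\ln(1/\delta))$ rows, this adds $\Theta(\sqrt{\ln(1/\delta)}/B)$ per item. Our algorithm needs only $O(\ln\ln(1/\delta)/B)$.

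## 3. PRELIMINARIES

### 3.1. ESTIMATION ERROR

The stream consists of insertions and deletions, and its final frequency vector $f\in\mathbb R^n$ is nonnegative. We use the weighted error of Hsu et al., without the normalization by $\|f\|_1$:
$$\mathrm{Err}(f,\tilde f):=\sum_{i\in[n]}f_i\,|\tilde f_i-f_i|.$$
We write $f_{>k}$ for $f$ with its $k$ largest entries set to zero.

### 3.2. ALGORITHMS FOR FREQUENCY ESTIMATION

**Oracle.** Before the stream begins, the oracle flags a set $H\subseteq[n]$ of items.

**Linear sketches.** A linear sketch with $d$ counters draws a matrix $A\in\mathbb R^{d\times n}$ and Borel functions $\mathrm{Dec}_1,\dots,\mathrm{Dec}_n$. Their joint distribution may depend on $H$, but not on $f$. The sketch stores $Af$ and answers $\tilde f_i=\mathrm{Dec}_i(Af)$. As in the earlier analyses, hash functions are truly random and space is measured in counters.

**Learned Count-Min.** Each flagged item has a unique bucket. The other items are hashed into one or more rows of buckets, and an item's estimate is the smallest of its buckets.

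**Definition 3.1.** *A sketch is $\delta$-safe if $\Pr[\tilde f_i<f_i]\le\delta$ for every flagged set, every $f\ge0$ and every item $i$.*

Safety assumes nothing about the data or the accuracy of the oracle. Learned Count-Min is $0$-safe.

### 3.3. ZIPFIAN DISTRIBUTION

We label the flagged items by their ranks. Let $\mathcal Z(H)$ be the set of vectors $f$ for which some permutation $\pi$ of $[n]$, fixing $H$ pointwise, satisfies
$$1/j\le f_{\pi(j)}\le 2/j\qquad\text{for all }j\in[n].$$
This includes the exact Zipf law. Some slack is needed for lower bounds against randomized real matrices, since otherwise one random real counter would identify $\pi$.

We measure the oracle by the mass it misses,
$$M(H):=\sum_{j\notin H}1/j.$$
A perfect oracle has $H=[B]$ and $M(H)=\Theta(\ln(n/B))$. Without an oracle, $M(\emptyset)=\Theta(\ln n)$.

## 4. CALIBRATED COUNT-MIN

Our algorithm runs Learned Count-Min with two rows and subtracts a common correction from all unflagged estimates. Set
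$$L:=\lceil\ln(4/\delta)\rceil,\qquad R:=3200L.$$
The following random objects are independent:

- hash functions $h_1,h_2:[n]\to[B]$;
- bits $\beta_{r,i}$ with mean $1/B$, for $r\in[R]$ and $i\in[n]$;
- symmetric integers $\xi_{r,i}$ with $1\le|\xi_{r,i}|\le L$ and $\Pr[|\xi_{r,i}|\ge k]=1/k$ for $k=1,\dots,L$.

The counters $X_r$ measure the typical collision mass, and the counters $Z_r$ measure how far below that value a bucket can fall.

**Algorithm 1** Calibrated Count-Min

```
 1: procedure UPDATE(i, Δ)
 2:     if i ∈ H then add Δ to the unique bucket of i
 3:     else
 4:         add Δ to C[1, h_1(i)] and to C[2, h_2(i)]
 5:         for each r with β_{r,i} = 1 do
 6:             add Δ to X_r and add ξ_{r,i}·Δ to Z_r
 7: procedure QUERY(i)
 8:     if i ∈ H then return the unique bucket of i
 9:     X* ← the (R/2)-th smallest of X_1, ..., X_R
10:     Z* ← the (4L)-th largest of |Z_1|, ..., |Z_R|
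11:     return min(C[1, h_1(i)], C[2, h_2(i)]) − max(0, X* − 48·Z*)
```

The sketch has $|H|+2B+2R$ counters, and its matrix has integer entries of magnitude at most $L$. If $|H|\le B$ and $\delta\ge e^{-B}$, it uses $O(B)$ counters and an update changes $O(1)$ of them in expectation. We have not optimized the constants.

### 4.1. ANALYSIS

The main result is proved in Sections 6 and 7. All hidden constants are absolute.

**Theorem 4.1.** *Let $n\ge4000B$, $|H|\le B$ and $0\le\delta\le10^{-4}$. Put $\Lambda:=\min\{\ln(n/B),\ln\ln(1/\delta)\}$.*

*(a) If $\delta\ge e^{-B}$, Calibrated Count-Min is $\delta$-safe, uses $O(B)$ counters, and has expected error $O(M(H)\Lambda/B)$ on every $f\in\mathcal Z(H)$.*

*(b) Every $\delta$-safe linear sketch with $B$ counters has expected error $\Omega(M(H)\Lambda/B)$ on some $f\in\mathcal Z(H)$.*

*(c) If $\delta\le n^{-8B}$, the lower bound in (b) improves to $\Omega(M(H)\ln(n/B)/B)$.*

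When $n/B$ exceeds a suitable constant, multiplying $B$ by a constant changes these expressions by constant factors. Thus (a) and (b) match.

| Algorithm | Underestimation probability | Expected error | Analysis |
|---|---|---|---|
| Best known two-sided sketch | no guarantee | $O(1/B)$ | Aamand et al. (2023) |
| Learned Count-Min | $0$ | $\Theta(\ln^2(n/B)/B)$ | Hsu et al. (2019) |
| Calibrated Count-Min | $\delta\ge e^{-B}$ | $O(\Lambda\ln(n/B)/B)$ | Theorems 6.4, 6.6 |
| Any linear sketch | $\delta\le10^{-4}$ | $\Omega(\Lambda\ln(n/B)/B)$ | Theorem 7.6 |
| Any linear sketch | $\delta\le n^{-8B}$ | $\Omega(\ln^2(n/B)/B)$ | Theorem 7.7 |

Table 4.1: Bounds for Zipfian data and a perfect oracle. The algorithms use $O(B)$ counters, and the lower bounds are for $B$ counters.

We note three further results. First, take $\delta=n^{-c-1}$ for a constant $c\ge1$, and $B\ge(c+1)\ln n$. On any input, with probability at least $1-n^{-c}$, no item is underestimated. On Zipfian input with a perfect oracle, the error is $O(\ln(n/B)\ln\ln n/B)$. For $B\le n^{0.99}$ this improves on Learned Count-Min by a factor $\Theta(\ln n/\ln\ln n)$.

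Second, suppose the oracle flags at most $B$ items and misses each of the top $B$ with probability at most $\eta$. Then (a) gives error $O((\eta\ln B+\ln(n/B))\Lambda/B)$. This sharpens the bound $O((\eta\ln B+\ln(n/B))^2/B)$ in Lemma 9.15 of Hsu et al.

Third, optimality is not special to the Zipf law. Theorem 7.3 shows that Learned Count-Min is optimal on every input among linear sketches that never underestimate. Corollary 7.8 shows that Calibrated Count-Min is optimal on every frequency profile among $\delta$-safe linear sketches. Both comparisons allow a constant factor in space.

## 5. CONCLUSION

For linear sketches on Zipfian data, the cost of a one-sided guarantee is doubly logarithmic in $1/\delta$ down to $\delta=e^{-B}$. At $\delta\le n^{-8B}$ it is the full cost paid by Learned Count-Min. Between these values our bounds match when $B=n^{\Omega(1)}$, and we have not determined the optimum for smaller $B$. Our lower bounds do not cover nonlinear algorithms for insertion-only streams.

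## 6. ANALYSIS - FULL PROOFS

Both the upper and the lower bounds are governed by
$$\varphi(x):=\min\{1,\,x,\,Lx^2\},\qquad \Phi_g(t):=\sum_j\varphi(g_j/t),$$
defined for $x\ge0$, $g\ge0$ and $t>0$. In Section 7 we also allow $L=\infty$, which means $\varphi(x)=\min\{1,x\}$.

The function $\Phi_g$ is continuous and nonincreasing. It equals the support size of $g$ for small $t$ and tends to $0$ as $t\to\infty$. For $0\le a\le1$,
$$\varphi(x)\ge\min\{1,x^2\},\qquad\varphi(ax)\ge a^2\varphi(x),\qquad\varphi(ax)\le a\varphi(x)\ \text{ if }x\le1.\tag{6.1}$$

**Observation 6.1.** *For $0<a\le n$,*
$$a\big(1+\ln\min\{L,n/a\}\big)-1\ \le\ \sum_{j=1}^n\varphi(a/j)\ \le\ a\big(2+\ln\min\{L,n/a\}\big).$$

*Proof:* The sum lies in $[I-1,I]$, where $I=\int_0^n\varphi(a/x)\,dx=a\int_0^{n/a}\varphi(1/y)\,dy$. The last integrand is $1$ on $(0,1]$, $1/y$ on $[1,L]$, and $L/y^2$ beyond $L$. $\square$

### 6.1. A SINGLE COUNTER

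Let $g$ be $f$ with the flagged coordinates set to zero. Dropping the index $r$, define
$$X=\sum_j\beta_jg_j,\qquad X^{(t)}=\sum_j\beta_j\min\{g_j,t\},\qquad Z=\sum_j\beta_j\xi_jg_j.$$
Put $m(t):=\mathbf E[X^{(t)}]$ and $\rho(t):=\Phi_g(t)/B$.

**Claim 6.2.** *For $x\ge0$, $\ \varphi(x)/2\le\mathbf E[\min\{1,x^2\xi^2\}]\le2\varphi(x)$.*

*Proof:* We have $\Pr[|\xi|\ge y]\le1/y$ for all $y>0$. So the expectation, which equals $\int_0^12y\Pr[x|\xi|\ge y]\,dy$, is at most $2x$. Similarly $\mathbf E[\xi^2]\le2L$. The expectation is also at most $1$, which proves the upper bound.

If $x\ge1$, the expectation is $1$. If $1/L\le x<1$, it is at least $\Pr[|\xi|\ge\lceil1/x\rceil]\ge x/2$. If $x<1/L$, the event $|\xi|=L$ contributes $Lx^2$. $\square$

**Lemma 6.3.** *Let $t>0$ and $\rho=\rho(t)$. Then:*

*(i) $\Pr[X^{(t)}<m(t)-(1+\rho)t]\le e^{-L}$.*

*(ii) $\mathrm{Var}[X^{(t)}]\le\rho t^2$ and $\Pr[|X-m(t)|>t]\le2\rho$.*

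*(iii) $\Pr[|Z|>t]\le2\rho$.*

*(iv) If $\rho=1/8$, then $\Pr[|Z|\ge t/12]\ge1/400$.*

*Proof:* (i) Put $y_j=\min\{1,g_j/t\}$. For $z\ge0$ we have $e^{-z}-1+z\le\min\{z,z^2\}$, so
$$\ln\mathbf E\big[e^{-L(X^{(t)}-m(t))/t}\big]\le\frac1B\sum_j\big(e^{-Ly_j}-1+Ly_j\big)\le\frac LB\sum_j\min\{y_j,Ly_j^2\}=L\rho.$$
Markov's inequality gives the claim.

(ii) The variance is at most $t^2\sum_jy_j^2/B\le\rho t^2$ by (6.1). Also $\Pr[X\ne X^{(t)}]\le|\{j:g_j>t\}|/B\le\rho$. Apply Chebyshev's inequality to $X^{(t)}$ and add the two probabilities.

(iii) The variables $Y_j=\beta_j\xi_jg_j$ are independent and symmetric. Let $S=\sum_j\min\{1,Y_j^2/t^2\}$ and $\nu=\mathbf E[S]$. Claim 6.2 gives $\rho/2\le\nu\le2\rho$. Truncation and Chebyshev's inequality give
$$\Pr[|Z|>t]\le\sum_j\Pr[|Y_j|>t]+t^{-2}\sum_j\mathbf E\big[Y_j^2\mathbf 1_{|Y_j|\le t}\big]=\nu.$$

(iv) Here $\nu\ge1/16$ and $\mathbf E[S^2]\le\nu^2+\nu$. By the Paley-Zygmund inequality, $\Pr[S\ge\nu/2]\ge\frac{\nu}{4(\nu+1)}\ge\frac1{68}$. On this event, $V:=\sum_jY_j^2\ge t^2/32$.

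Given all the $|Y_j|$, the variable $Z$ is a sum with independent uniform signs. Its second moment is $V$ and its fourth moment is at most $3V^2$. A second use of Paley-Zygmund shows that $Z^2\ge V/4$ with conditional probability at least $3/16$. Hence $|Z|\ge t/\sqrt{128}\ge t/12$ with probability at least $3/1088>1/400$. $\square$

### 6.2. SAFETY

Flagged items are counted exactly, so fix $i\notin H$. Let $N_\ell=C[\ell,h_\ell(i)]-f_i\ge0$ and $N=\min\{N_1,N_2\}$. Then
$$\tilde f_i-f_i=N-\max\{0,X^*-48Z^*\}.\tag{6.2}$$
The variables $N_1,N_2$ are independent, and each is distributed as $\sum_{j\ne i}\beta_jg_j$. Under this coupling,
$$X^{(t)}-t\le N_\ell\le X.\tag{6.3}$$

**Theorem 6.4.** *For every $\delta\in(0,1)$, Calibrated Count-Min is $\delta$-safe.*

*Proof:* Suppose first that $g$ has fewer than $B/8$ nonzero entries. Then $\Pr[X>0]\le1/8$. By Hoeffding's inequality, $X^*=0$ except with probability $e^{-R/8}\le\delta$, and in that case nothing is subtracted.

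Otherwise, continuity gives a $t$ with $\rho(t)=1/8$. Each of the following four events fails with probability at most $e^{-L}$.

- $N_\ell\ge m(t)-3t$, for $\ell=1$ and for $\ell=2$. This follows from (6.3) and Lemma 6.3(i).
- $X^*\le m(t)+t$. Each $X_r$ exceeds this value with probability at most $1/4$, so Hoeffding's inequality bounds the failure probability by $e^{-R/8}$.
- $Z^*\ge t/12$. The number of $r$ with $|Z_r|\ge t/12$ is binomial with mean at least $8L$. By the Chernoff bound, it is below $4L$ with probability at most $e^{-L}$.

When all four hold, $X^*-48Z^*\le m(t)-3t\le N$, so (6.2) is nonnegative. Finally, $4e^{-L}\le\delta$. $\square$

### 6.3. EXPECTED ERROR

**Lemma 6.5.** *Let $t_0>0$, and suppose $\Phi_g(st_0)\le Bs^{-2/3}$ for all $s\ge1$. Then $\mathbf E|\tilde f_i-f_i|=O(t_0)$ for every $i$.*

*Proof:* Let $m_0=m(t_0)$. The map $z\mapsto\max\{0,z\}$ is 1-Lipschitz and fixes $N$. So (6.2) gives
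$$|\tilde f_i-f_i|\le|N-m_0|+|X^*-m_0|+48Z^*.$$
At most $\Phi_g(t_0)\le B$ entries of $g$ exceed $t_0$. Hence $0\le m(t)-m_0\le t$ for $t\ge t_0$. By Lemma 6.3 and (6.3), for such $t$ each of the events
$$|X_r-m_0|>2t,\qquad|Z_r|>t,\qquad N_\ell>m_0+2t$$
has probability at most $p:=2(t_0/t)^{2/3}$.

Among $R$ independent events of probability at most $p$, at least $k\ge2$ occur with probability at most $\binom R2p^2/\binom k2\le2(R/k)^2p^2$. Taking $k=R/2$ and $k=4L$ shows that $\Pr[|X^*-m_0|>2t]$ and $\Pr[Z^*>t]$ are $O(p^2)$. Also $\Pr[N>m_0+2t]\le p^2$. Since $\int_{t_0}^\infty(t_0/t)^{4/3}dt=3t_0$, the expectations of $|X^*-m_0|$, $Z^*$ and $(N-m_0)_+$ are all $O(t_0)$.

For the remaining term, (6.3) and the variance bound in Lemma 6.3(ii) give
$$\mathbf E(m_0-N)_+\le2\big(t_0+\mathbf E|X^{(t_0)}-m_0|\big)\le4t_0.\qquad\square$$

**Theorem 6.6.** *Let $n\ge B$ and $\lambda:=1+\ln\min\{L,n/B\}$. The expected error of Calibrated Count-Min is*

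*(i) $O(M(H)\lambda/B)$, if $f\in\mathcal Z(H)$;*

*(ii) $O(t\|f_{>B}\|_1)$, if $f\ge0$ is arbitrary, $H$ consists of its $B$ most frequent items, and $\Phi_f(t)\le B$.*

*Proof:* (i) Take $t_0=10\lambda/B$ and $s\ge1$. Observation 6.1 with $a=2/(st_0)=B/(5\lambda s)$ gives
$$\Phi_g(st_0)\le\frac{B}{5\lambda s}\big(1+\lambda+\ln(5\lambda s)\big)\le\frac B{5s}(4+\ln s)\le Bs^{-2/3}.$$
Here we used $1+\ln\lambda\le\lambda$ and $\ln s\le3(s^{1/3}-1)$. Apply Lemma 6.5, and note that the unflagged items have total frequency at most $2M(H)$.

(ii) Since $\Phi_f(t)\le B$, at most $B$ entries of $f$ are at least $t$. So all entries of $g$ are below $t$, and (6.1) gives $\Phi_g(st)\le B/s$. Apply Lemma 6.5 with $t_0=t$. $\square$

Under the hypotheses of Theorem 4.1(a), $\lambda=\Theta(\Lambda)$. That part therefore follows from Theorems 6.4 and 6.6(i).

## 7. OPTIMAL LINEAR SKETCHES

We first show that, in any small sketch, an increase in a typical item can be cancelled by bounded changes in the other items. We then show that such changes can be made without reducing probabilities by much.

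### 7.1. COVERING AN ITEM

Consider a finite family of vectors $a_j\in\mathbb R^d$, capacities $c_j\ge0$, and $t>0$. Call a vector $s$ *admissible* if $|s_j|\le1$ for all $j$ and $\sum_js_j^2\le L$. Item $i$ is *covered* if
$$t\,a_i=\sum_{j\ne i}c_js_ja_j\qquad\text{for some admissible }s.$$
Let $\mathcal V=\{(\langle\theta,a_j\rangle)_j:\theta\in\mathbb R^d\}$ be the row space. For weights $q_j\in[0,1]$, define
$$\sigma_i(q):=\inf\Big\{\sum_{j\ne i}q_j\min\{1,u_j^2\}\ :\ u\in\mathcal V,\ u_i=1\Big\},$$
with $\inf\emptyset=\infty$.

**Claim 7.1.** *Let $q_j=\varphi(c_j/t)$. If $\sigma_i(q)\ge1$, then $i$ is covered.*

*Proof:* Suppose $i$ is not covered. The vectors $\sum_{j\ne i}c_js_ja_j$ with admissible $s$ form a compact convex set that contains $0$ but not $ta_i$. Separate $ta_i$ from this set and normalize. Since admissibility does not depend on signs, we obtain $u\in\mathcal V$ with $u_i=1$ such that the numbers $y_j=c_j|u_j|/t$ satisfy
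$$\sum_{j\ne i}y_js_j<1\qquad\text{for all admissible }s.$$
Take $s_j=\min\{1,Ly_j\}$ for $j\neq i$, and let $S=\sum_{j\ne i}y_js_j$. Then $\sum_{j\ne i}s_j^2\le LS$. If $S\ge1$, the vector $s/S$ is admissible and violates the displayed inequality. So $S<1$. (When $L=\infty$, take $s_j=1$, and $S<1$ is immediate.)

Finally, $y_js_j=\min\{y_j,Ly_j^2\}\ge q_j\min\{1,u_j^2\}$. Thus $\sigma_i(q)\le S<1$. $\square$

**Claim 7.2.** *For every $K\ge1$, $\ \sum_{i:\,\sigma_i(q)<K}q_i\le4Kd$.*

*Proof:* Let $I=\{i:\sigma_i(q)<K\}$, and choose a witness $u^{(i)}\in\mathcal V$ for each $i\in I$. For $S\subseteq I$, the matrix $U=(u^{(i)}_j)_{i,j\in S}$ has rank at most $d$.

Write $U=\mathrm{Id}+U'+U''$, where $U'$ holds the off-diagonal entries of magnitude at most $1$ and $U''$ holds the others. The matrix $U'$ acts as $-\mathrm{Id}$ on the kernel of $\mathrm{Id}+U'$, so this kernel has dimension at most $\|U'\|_F^2$. The rank of $U''$ is at most its number of nonzero entries. Therefore
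$$d\ge|S|-\sum_{i,j\in S,\ i\ne j}\min\{1,(u^{(i)}_j)^2\}.$$
Put each $i\in I$ into $S$ independently with probability $p_i=q_i/(2K)$. Taking expectations,
$$d\ge\sum_{i\in I}p_i\Big(1-\sum_{j\in I\setminus\{i\}}p_j\min\{1,(u^{(i)}_j)^2\}\Big)\ge\frac12\sum_{i\in I}p_i.\qquad\square$$

These claims already extend Theorem 10.4 of Hsu et al. from Count-Min to all linear sketches that never underestimate, and from the Zipf law to all inputs.

**Theorem 7.3.** *Fix $A\in\mathbb R^{d\times n}$ and decoders with $\mathrm{Dec}_i(Af)\ge f_i$ for all $f\ge0$ and all $i$. Then, for every $f\ge0$,*
$$\mathrm{Err}(f,\tilde f)\ge\|f_{>8d}\|_1^2/(16d).$$

*Proof:* Let the $a_j$ be the columns of $A$. Take $L=\infty$, $c=f$ and $t=\|f_{>8d}\|_1/(8d)$, which we may assume is positive. Put $q_j=\min\{1,f_j/t\}$.

We have $\sum_jq_j\ge8d$. Indeed, either the $8d$ largest entries are all at least $t$, or all other entries are below $t$ and their weights sum to $8d$. By Claims 7.1 and 7.2, the covered items have total weight at least $4d$.

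For a covered $i$, the vector $f+te_i-\sum_{j\ne i}f_js_je_j$ is nonnegative and has the same sketch as $f$. So $\tilde f_i\ge f_i+t$. Since $f_i\ge tq_i$, the error is at least $4dt^2$. $\square$

For comparison, Learned Count-Min with a perfect oracle, $8d$ unique buckets and one row of $16d$ buckets has expected error at most $\|f_{>8d}\|_1^2/(16d)$.

### 7.2. THE HARD DISTRIBUTION

Fix a profile $\mu\in\mathbb R^n_{\ge0}$ and a flagged set $H$, and let $J=[n]\setminus H$. Let $\pi$ be a uniformly random permutation of $J$. Independently, let the $x_j$ for $j\in J$ be independent and uniform on $(-1,1)$. The input is
$$f_j=2\mu_j\quad(j\in H),\qquad f_{\pi(j)}=\mu_j(3+x_j)/2\quad(j\in J).\tag{7.1}$$
If $\mu$ is nonincreasing and $H=[B]$, the flagged items are the $B$ most frequent ones.

Let $w(x):=(1-x^2)^2$. On $(-1,1)$ we have $0<w\le1$, $|w'|\le2$ and $(w')^2\le16w$. Give item $\pi(j)$ the capacity $c_{\pi(j)}=\mu_jw(x_j)$, which is at most $f_{\pi(j)}$.

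**Lemma 7.4.** *Fix vectors $a_j\in\mathbb R^d$ for $j\in J$, and suppose $\sum_{j\in J}\varphi(\mu_j/t)\ge200d$. For each $r\in J$, item $\pi(r)$ is covered with probability at least $3/4$.*

*Proof:* Let $q_j=\varphi(\mu_jw(x_j)/t)$ and $Q=\sum_{j\in J}q_j$. Since $\mathbf E[w(x_j)^2]=128/315>2/5$, (6.1) gives $\mathbf E[Q]\ge80d$. Also $\mathrm{Var}[Q]\le\mathbf E[Q]$. By Chebyshev's inequality, $Q\ge40d$ except with probability $1/20$. Fix $x$ for which this holds.

Let $q^\pi$ be the vector with weight $q_j$ at position $\pi(j)$. For $j\in J$, let $\pi'$ be $\pi$ with its values at $r$ and $j$ exchanged. Then $\pi'(j)=\pi(r)$, and outside this position $q^\pi$ and $q^{\pi'}$ differ in at most one entry. Hence
$$\sigma_{\pi'(j)}(q^{\pi'})\le\sigma_{\pi(r)}(q^\pi)+1.$$
The permutation $\pi'$ is also uniform. So $p:=\Pr[\sigma_{\pi(r)}(q^\pi)<1]$ is at most $\Pr[\sigma_{\pi(j)}(q^\pi)<2]$ for every $j$. Multiply by $q_j$, sum over $j$, and apply Claim 7.2 with $K=2$. This gives $pQ\le8d$, so $p\le1/5$. Claim 7.1 completes the proof. $\square$

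### 7.3. SHIFTING THE SKETCH

A fixed translation of $x$ may leave the cube. The next lemma instead uses a displacement that vanishes at the boundary and still shifts the sketch by exactly the required vector.

**Lemma 7.5.** *Let $1\le L<\infty$ and $b_1,\dots,b_k,v\in\mathbb R^d$. Let $x$ be uniform on $(-1,1)^k$ and $Y=\sum_jx_jb_j$. Call $x$ flexible if*
$$v=\sum_jw(x_j)s_jb_j\quad\text{for some $s$ such that $64s$ is admissible.}$$
*If a Borel set $E$ satisfies $\Pr[x\text{ is flexible and }Y\in E]\ge1/4$, then $\Pr[Y+v\in E]\ge e^{-L/2}/8$.*

*Proof:* We may assume $v\ne0$. A flexible point exists, so $v$ lies in the span of the $b_j$. Restricting to this span, we may assume that the matrix $G$ with columns $b_j$ has full row rank.

**The displacement.** Write $w_j=w(x_j)$ and $\eta_j=\langle b_j,\theta\rangle$, and consider
$$F_x(\theta)=\tfrac14\sum_jw_j\ln\cosh\eta_j-\langle v,\theta\rangle.$$
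Its Hessian is positive definite, so it has at most one critical point. Let $\Omega$ be the set of $x$ in the cube for which a critical point $\theta(x)$ exists. By the implicit function theorem, $\Omega$ is open and $\theta(x)$ is smooth on it.

For flexible $x$ we have $F_x(\theta)=\sum_jw_j(\frac14\ln\cosh\eta_j-s_j\eta_j)$ with $|s_j|\le1/64$. This tends to infinity as $\|\theta\|\to\infty$, so $x\in\Omega$.

From now on $\theta=\theta(x)$ and $\gamma_j=\frac14\tanh\eta_j$. The critical point equation is
$$\sum_jw_j\gamma_jb_j=v.\tag{7.2}$$

**Its size.** For $|a|\le1/4$ and all $\eta$,
$$a\eta\le\tfrac12\eta\tanh\eta+a^2.$$
For $|\eta|\ge1$ this follows from $\tanh1>1/2$. For $|\eta|\le1$ it follows from $\eta\tanh\eta\ge\eta^2/2$ and $a\eta\le\eta^2/4+a^2$.

Let $x$ be flexible. Taking the inner product of (7.2) with $4\theta$ gives
$$\sum_jw_j\eta_j\tanh\eta_j=\sum_jw_j(4s_j)\eta_j\le\frac12\sum_jw_j\eta_j\tanh\eta_j+16\sum_js_j^2.$$
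Since $\tanh^2\eta\le\eta\tanh\eta$, it follows that $\sum_jw_j\gamma_j^2\le2\sum_js_j^2$. So $D:=\mathrm{diag}(w'(x_j)\gamma_j)$ satisfies
$$\|D\|_{\mathrm{op}}\le\tfrac12,\qquad\|D\|_F^2\le32\sum_js_j^2\le L/128.\tag{7.3}$$

**Injectivity.** Define $\Psi$ on $\Omega$ by $\Psi(x)_j=x_j-w(x_j)\gamma_j$. For fixed $|\gamma|\le1/4$, the map $y\mapsto y-w(y)\gamma$ is an increasing bijection of $(-1,1)$. Hence $\Psi$ maps into the cube, and (7.2) gives
$$G\Psi(x)+v=Gx.\tag{7.4}$$
Suppose $\Psi(x)=\Psi(\bar x)$, and mark the quantities belonging to $\bar x$ with bars. Then
$$\big(x_j-w(x_j)\gamma_j\big)-\big(\bar x_j-w(\bar x_j)\gamma_j\big)=w(\bar x_j)(\gamma_j-\bar\gamma_j).$$
So $x_j-\bar x_j$ has the same sign (positive, negative or zero) as $\gamma_j-\bar\gamma_j$, and thus as $\eta_j-\bar\eta_j$. But (7.4) gives
$$\sum_j(x_j-\bar x_j)(\eta_j-\bar\eta_j)=\langle\theta-\bar\theta,\,Gx-G\bar x\rangle=0.$$
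Therefore $x=\bar x$.

**The Jacobian.** Let $W=\mathrm{diag}\big(w_j/(4\cosh^2\eta_j)\big)$, which is positive definite. We have $\nabla\Psi=\mathrm{Id}-D-WG^\top\nabla\theta$. Differentiating (7.2) gives $GD+GWG^\top\nabla\theta=0$. Eliminating $\nabla\theta$, and using that $D$ and $W$ commute,
$$\nabla\Psi=W^{1/2}(\mathrm{Id}-PD)W^{-1/2},\qquad P:=\mathrm{Id}-W^{1/2}G^\top(GWG^\top)^{-1}GW^{1/2}.$$
The matrix $P$ is an orthogonal projection, so $\det\nabla\Psi=\det(\mathrm{Id}-PDP)$. The symmetric matrix $PDP$ has eigenvalues in $[-\frac12,\frac12]$, and on this interval $\ln(1-z)\ge-z-z^2$. For flexible $x$, (7.3) therefore gives
$$\ln\det\nabla\Psi\ge-\mathrm{tr}(PD)-L/128.$$

Condition on $|x_1|,\dots,|x_k|$. Since $w$ is even, this determines whether $x$ is flexible, and if so it determines $\theta$, $\gamma$ and $P$. Since $w'$ is odd, $\mathrm{tr}(PD)=\sum_jP_{jj}\gamma_jw'(x_j)$ is then a sum with independent uniform signs. Its variance is at most $L/128$ by (7.3). By Chebyshev's inequality, it exceeds $\sqrt L/4$ with conditional probability at most $1/8$.

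Consequently there is a set $\Gamma$ of probability at least $1/8$ on which $x$ is flexible, $Gx\in E$ and $\det\nabla\Psi\ge e^{-L/2}$. By injectivity and the change of variables formula, $\Psi(\Gamma)$ has probability at least $e^{-L/2}/8$. By (7.4), every $y\in\Psi(\Gamma)$ satisfies $Gy+v\in E$. $\square$

### 7.4. THE LOWER BOUNDS

In the next two theorems, probabilities are over both the sketch and the input (7.1).

**Theorem 7.6.** *Let $0<\delta\le10^{-4}$ and $L=\lceil\ln(4/\delta)\rceil$. Suppose $\sum_{j\in J}\varphi(\mu_j/t)\ge200d$. Then every $\delta$-safe linear sketch with $d$ counters satisfies*
$$\Pr\big[\tilde f_{\pi(r)}\ge f_{\pi(r)}+t/128\big]\ge1/4\qquad\text{for each }r\in J.$$
*In particular, $\mathbf E[\mathrm{Err}]\ge\frac t{512}\sum_{j\in J}\mu_j$.*

*Proof:* Suppose the inequality fails for $r$. Let $i=\pi(r)$, and let the $a_j$ be the columns of $A$. By Lemma 7.4, the event
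$$i\text{ is covered and }\tilde f_i<f_i+t/128$$
has probability at least $1/2$. Condition on the matrix, the decoders, $\pi$ and $x_r$. With probability at least $1/3$ over these choices, the event has conditional probability at least $1/4$.

For such a choice, set $b_j=\mu_ja_{\pi(j)}/2$ for $j\in J\setminus\{r\}$, and $v=(t/128)a_i$. Then $Af=y_0+Y$, where $y_0$ is fixed and $Y=\sum_{j\ne r}x_jb_j$. Item $i$ is covered exactly when $(x_j)_{j\ne r}$ is flexible. Lemma 7.5, applied to
$$E=\{y:\mathrm{Dec}_i(y_0+y)<f_i+t/128\},$$
gives $\Pr[Y+v\in E]\ge e^{-L/2}/8$.

The nonnegative vector $f'=f+(t/128)e_i$ has sketch $y_0+Y+v$. So item $i$ is underestimated on input $f'$ with overall probability at least
$$\frac{e^{-L/2}}{24}\ge\frac1{24}\sqrt{\frac\delta{4e}}>\frac{\sqrt\delta}{80}>\delta.$$
The pair $(f',i)$ is independent of the matrix and the decoders, so this contradicts $\delta$-safety. The bound on the error follows from $f_{\pi(r)}\ge\mu_r$. $\square$

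**Theorem 7.7.** *Let $n\ge5$, $\mu_j=1/j$ and $0\le\delta\le n^{-8d}$. Suppose $\sum_{j\in J}\min\{1,\mu_j/t\}\ge200(d+1)$. Then every $\delta$-safe linear sketch with $d$ counters satisfies $\Pr[\tilde f_{\pi(r)}\ge f_{\pi(r)}+t]\ge1/4$ for each $r\in J$. In particular, $\mathbf E[\mathrm{Err}]\ge tM(H)/4$.*

*Proof:* Keep the flagged coordinates fixed, and regard inputs as vectors indexed by $J$. Let $\bar A$ consist of the columns of $A$ in $J$, with an all-ones row appended. Let $i=\pi(r)$, and write $\mathrm{est}(z)$ for the estimate of item $i$ on input $z$. It depends on $z$ only through $\bar Az$.

Suppose the claim fails for $r$. Apply Lemma 7.4 to the columns of $\bar A$, with $L=\infty$. With probability at least $1/2$, item $i$ is covered and $\mathrm{est}(f)<f_i+t$.

In that case the polytope $\{z\ge0:\bar Az=\bar Af\}$ contains a point with $z_i=f_i+t$. All its points have coordinate sum at most $2n$. A vertex $z$ maximizing $z_i$ therefore exists, and it satisfies $\mathrm{est}(z)<z_i$. Its support lies in a *basis*, by which we mean a set $T\subseteq J$ indexing a basis of the column space of $\bar A$. Every basis has $1\le|T|\le d+1$.

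For each basis $T$, let $E_T=\{z\in[0,2n]^T:\mathrm{est}(z)<z_i\}$, where $z$ is extended by zeros. We have shown that $\bar Af\in\bigcup_T\bar AE_T$ with probability at least $1/2$.

Fix the matrix, the decoders, $\pi$, a basis $T$, and the coordinates of $f$ outside $T$. The event $\bar Af\in\bar AE_T$ then says that $f_T$ lies in a fixed translate of $E_T$. The coordinates of $f_T$ are independent and uniform on intervals of length at least $1/n$, so this event has probability at most $n^{d+1}\mathrm{vol}(E_T)$. Hence
$$\mathbf E\Big[\sum_{T\text{ a basis}}\mathrm{vol}(E_T)\Big]\ge\tfrac12n^{-(d+1)}.$$

Now draw a new input, independently of everything else. Choose $T$ uniformly among the nonempty subsets of $J$ of size at most $d+1$, of which there are at most $n^{d+1}$. Then choose $z$ uniformly in $[0,2n]^T$. Item $i$ is underestimated on this input with probability at least
$$n^{-(d+1)}(2n)^{-(d+1)}\cdot\tfrac12n^{-(d+1)}\ge(4n^3)^{-2d}>n^{-8d}.$$
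This contradicts $\delta$-safety. $\square$

*Proof of Theorem 4.1(b) and (c):* Take $\mu_j=1/j$ and $d=B$, so that the inputs (7.1) lie in $\mathcal Z(H)$. Use $L=\lceil\ln(4/\delta)\rceil$ for (b) and $L=\infty$ for (c). The case $\delta=0$ of (b) is contained in (c).

Let $\lambda=1+\ln\min\{L,n/B\}$, $t=\lambda/(4000B)$ and $a=1/t$. Then $a\le4000B\le n$, and
$$1+\ln\min\{L,n/a\}\ge\max\{1,\ \lambda-\ln4000\}\ge\frac{\lambda}{1+\ln4000}.$$
Observation 6.1 gives $\sum_{j\le n}\varphi(\mu_j/t)\ge430B-1$. Removing $H$ loses at most $B$, which leaves at least $200(B+1)$.

Theorem 7.6 for (b), and Theorem 7.7 for (c), now give expected error $\Omega(M(H)\lambda/B)$ on the random input. Some fixed input in $\mathcal Z(H)$ has at least this expected error. Finally, $\lambda\ge\Lambda$ in (b) and $\lambda\ge\ln(n/B)$ in (c). $\square$

### 7.5. ARBITRARY FREQUENCY PROFILES

Let $\mu\ge0$ be nonincreasing. Say that $f$ has *profile* $\mu$ if $\mu\le f\le2\mu$ after a permutation of the coordinates of $f$.

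**Corollary 7.8.** *Let $e^{-d}\le\delta\le10^{-4}$, $L=\lceil\ln(4/\delta)\rceil$, $B=201d$ and $\tau=\inf\{t>0:\Phi_\mu(t)\le B\}$.*

*(i) Every $\delta$-safe linear sketch with $d$ counters and a perfect oracle for the top $d$ items has expected error $\Omega(\tau\|\mu_{>d}\|_1)$ on some input with profile $\mu$, even if the sketch is designed for $\mu$.*

*(ii) Calibrated Count-Min with a perfect oracle for the top $B$ items uses $O(d)$ counters and has expected error $O(\tau\|\mu_{>d}\|_1)$ on every input with profile $\mu$, without knowing $\mu$.*

*Proof:* (i) We may assume $\tau>0$. For $t=\tau/2$ we have $\sum_{j>d}\varphi(\mu_j/t)\ge B-d=200d$. Apply Theorem 7.6 with $H=[d]$.

(ii) For every $t>\tau$ we have $\Phi_f(2t)\le\Phi_\mu(t)\le B$. Also $\|f_{>B}\|_1\le2\|\mu_{>d}\|_1$. Apply Theorem 6.6(ii) and let $t$ decrease to $\tau$. $\square$
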